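# Forecast Horizons in the Linear Dynamic Lot Size Problem with Large Minimum Order Quantities and I.I.D. Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okhrin and Richter (2010) solve the lot sizing problem with a minimum order quantity $L$ by bounding the horizons of its minimal sub-problems. We show that these bounds cannot be strengthened into bounds on how far a planner must look ahead. Let the demands be i.i.d. and positive, with mean $\mu$, variance $\sigma^2>0$ and a finite exponential moment, and let $L$ grow. For integer data a minimal sub-problem typically spans $O(L)$ periods. Yet for every $\delta>0$, with probability tending to one, the first $L^{2-\delta}$ demands do not determine an optimal first order. We also find the asymptotic value of a forecast. Over $T\ge L^3$ periods with free final inventory, the best policy that sees $H$ periods ahead has expected average inventory
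$$\frac L2-(\kappa+o(1))\,\frac{\sigma^2}{\mu}\,\ln^{3/2}\min\{H/L,\,L\}$$
as the minimum tends to infinity, where $\kappa>0$ is a universal constant. An explicit policy attains this value.

**Keywords:** lot sizing problem, minimum order quantity, forecast horizon, rolling horizon, lower bound

## 1 Introduction

A production manager must release today's order long before all later demands are known. Hence it matters whether a lot sizing problem falls into short pieces that can be settled one after another. For the problem with a minimum order quantity (MOQ), Okhrin and Richter (2010) showed that optimal plans consist of minimal sub-problems whose ends are limited by critical periods of the cumulative demand. Their algorithm did best against its competitor when the demands were random and the MOQ was high relative to the mean demand. One may hope that a finer study of the cumulative demand would allow orders to be fixed after reading only a few sub-problems.

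We prove that this is impossible for a large MOQ $L$ and i.i.d. positive, non-constant demands with an exponential moment. For integer data the sub-problems have length of order $L$. However, the optimal first order typically depends on demands $L^{2-o(1)}$ periods away.

Giving up exact optimality does not remove the difficulty. Ordering in multiples of $L$ needs no forecast and holds $L/2+O(1)$ units on average. We determine, to first order and over long planning intervals, how much any policy with a given forecast window can save on this. A window of $O(L)$ periods saves only a bounded amount. A window of $L^{1+\alpha}$ periods, $0<\alpha\le1$, yields asymptotically the fraction $\alpha^{3/2}$ of the saving under full information.

Section 2 reviews related work, and Section 3 gives the model and the results we cite. Section 4 bounds the length of minimal sub-problems. Section 5 analyses groups of consecutive lots. The two main theorems appear in Sections 6 and 7, and Section 8 concludes. The proofs are collected in the Appendix.

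## 2 Literature Overview

Horizon results in lot sizing begin with Wagner and Whitin (1958); see Chand et al. (2002) for a survey. The structure of optimal plans under an MOQ was described by Anderson and Cheah (1993) and Okhrin and Richter (2010). Recent exact algorithms for more general costs are due to Mehiri et al. (2026) and Papadopoulos (2026). These works take all demands as known. Zhou et al. (2007) study MOQ policies for unknown future demands.

If cumulative demands are read as arrival times, our model becomes a batching problem. Christou et al. (2026) study how fast the loss of an online batching rule vanishes as its lookahead grows. Their lower bound uses a special arrival pattern with two indistinguishable continuations. Theorem 6 also uses two continuations, but it applies to a typical demand sequence. We know of no earlier work that determines how the required lookahead grows with the MOQ.

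Our tools come from random matching. The order $\ln^{3/4}n$ in Theorem 4 is that of the up-right matching problem (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Otto et al. (2025) proved that a linearised problem has a limiting constant. Cheng et al. (2026a, 2026b) used that problem to obtain leading constants for a white noise isoperimetric problem and, by strong approximation, for min-max matching. Theorem 4 is an analogue for monotone sequences. The ideas of linearising and of combining coarse graining with concentration and counting belong to these works.

## 3 Problem Formulation

The model is
$$\min\sum_{j=1}^T I_j,\qquad I_j=I_{j-1}+X_j-d_j\ge0,\qquad X_j\in\{0\}\cup[L,\infty),\qquad I_0=0. \tag{1}$$
Here $d_j$, $X_j$ and $I_j$ are the demand, the order and the closing inventory of period $j$. Following Okhrin and Richter, we call (1) *unlimited*, and *limited* if $I_T=0$ is added.

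**Assumption.** Throughout, $d_1,d_2,\dots$ are i.i.d. and positive, with mean $\mu$, variance $\sigma^2>0$ and $\mathbb E e^{\theta d_1}<\infty$ for some $\theta>0$. Their distribution does not depend on $L$.

Except in the statements of Theorems 5 and 6 and in Theorem 3 with its proof, we choose the unit of quantity so that $\mu=1$. Put
$$D_j=d_1+\dots+d_j,\qquad N(u)=\#\{j\ge1:D_j\le u\},\qquad Z(u)=N(u)-u.$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on the demand distribution and on parameters declared fixed.

The first cited result is Corollary 4.2 of Csörgő et al. (1987); see also Corollary 1 of Bashtova and Shashkin (2020).

**Theorem 1 (Csörgő et al., 1987).** On an extended probability space there is a standard Brownian motion $B$ such that, for $t\ge2$ and $x>0$,
$$\mathbb P\Big(\sup_{s\le t}|Z(s)-\sigma B(s)|>C\ln t+x\Big)\le Ce^{-cx}.$$

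For the second, let $W_1,\dots,W_{k-1}$ be independent two-sided standard Brownian motions. For real $h_0,\dots,h_k$ with $h_0=h_k=0$, write $s_i=h_i-h_{i-1}$ and $W(h)=\sum_{i=1}^{k-1}W_i(h_i)$. For a penalty function $f$ define
$$Q_k(f)=\frac1k\,\mathbb E\sup_h\Big[W(h)-\sum_{i=1}^kf(s_i)\Big].$$

**Theorem 2 (Otto et al., 2025, Theorem 2).** There is a constant $a_*\in(0,\infty)$ such that $Q_k(s^2/2)\sim a_*\ln k$ as $k\to\infty$ through powers of two.

Our constant is $\kappa=8(a_*/3)^{3/2}$.

We also use Gaussian concentration (Boucheron et al., 2013, Theorem 5.8). If $M$ is the supremum of a continuous centred Gaussian process on a compact set, with variances at most $v$, then $\mathbb Ee^{t(M-\mathbb EM)}\le e^{t^2v/2}$ for all real $t$. We say that $M$ has *variance factor* $v$.

## 4 Minimal Sub-Problems

The sub-problem $SP_{it}$ is the limited problem on periods $i,\dots,t$. It is *minimal* if it is solvable and no optimal solution has zero inventory in a period before $t$.

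Let $j$ be the first period in which $d_i+\dots+d_j$ is a multiple of $L$. This is the *critical period of the first type*. By Theorem 2a of Okhrin and Richter (2010), a minimal $SP_{it}$ with $t\ge j$ satisfies $d_{j+1}+\dots+d_t<L$. For random demands this gives a strong bound.

**Theorem 3 (short sub-problems).** Let $L$ and the demands be integers. For every $i$ and $y>0$, the probability that some minimal sub-problem starting in period $i$ has more than $yL$ periods is at most $Ce^{-cy}$.

Thus a window of $yL$ periods, with $y$ a large constant, usually contains every minimal sub-problem that starts now. We shall see that it does not contain enough information to choose among them.

## 5 Groups of Lots

**Definition.** A *level sequence* is a sequence $0=x_0<x_1<\cdots$ with gaps at least $L$. Its plan raises cumulative production in period $j$ to the smallest level that is at least $D_j$.

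Such a plan is feasible. Conversely, the values of cumulative production in any feasible plan form a level sequence whose plan has no larger inventories. Inserting a level never increases an inventory, so we may make all gaps smaller than $2L$.

**Definition.** A *group* of $n$ lots with *reference point* $z\ge0$ consists of levels
$$x_k=z+kL+\varphi_k\quad(k=0,\dots,n),\qquad 0\le\varphi_0\le\dots\le\varphi_n\le2nL.$$
The numbers $\varphi_k$ are its *offsets*, and $\Phi=\varphi_n-\varphi_0$ is its *excess*. Its *centred cost* $K(\varphi)$ is the sum of $I_j-L/2$ over all periods with $x_0<D_j\le x_n$.

Let $A(z)$ be the centred cost when all offsets vanish. Put $Z_k(t)=Z(z+kL+t)-Z(z+kL)$, and let $\Omega$ be the oscillation of $Z$ on $[z,z+3nL]$. The symbol $\sum'$ denotes a sum over $k=0,\dots,n$ whose first and last terms are halved.

**Lemma 1 (cost of a group).** With $e_k=\varphi_k-\varphi_{k-1}$,
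$$K(\varphi)=A(z)+\frac{L\Phi}2+\frac12\sum_{k=1}^ne_k^2-L\sum\nolimits'Z_k(\varphi_k)+\rho,\qquad|\rho|\le\varphi_n\Omega. \tag{2}$$

Each unit of excess costs about $L/2$. In return, it lets the plan move its levels to points where $Z$ is high. The MOQ restriction says precisely that the offsets cannot decrease.

This leads to the following quantity. For independent standard Brownian motions $B_1,\dots,B_n$, define $g(n)$ by
$$\mathbb E\max_{0\le\varphi_1\le\dots\le\varphi_n\le\Phi}\ \sum_{k=1}^nB_k(\varphi_k)=g(n)\sqrt{n\Phi}. \tag{3}$$
By scaling, $g(n)$ does not depend on $\Phi$.

**Theorem 4 (monotone offsets).** As $n\to\infty$, $g(n)\sim4(a_*/3)^{3/4}\ln^{3/4}n$. Equivalently, $g(n)^2/2\sim\kappa\ln^{3/2}n$.

Balancing the gain $\sigma g(n)\sqrt{n\Phi}$ against the cost $\Phi/2$ suggests the excess $\Phi=\sigma^2g(n)^2n$. This is $o(L)$ as long as
$$n\le n_L:=\lfloor L/\ln^{7/4}L\rfloor .$$

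## 6 Rolling Horizons

**Definition.** A *policy with window $H$* chooses $X_j$ as a possibly randomised function of $d_1,\dots,d_{j+H}$ and is always feasible for the unlimited problem. The *optimal saving* is
$$S(L,H,T)=\frac L2-\inf\ \mathbb E\,\frac1T\sum_{j=1}^TI_j,$$
where the infimum is over these policies. The value $H=\infty$ corresponds to solving (1) exactly.

**Theorem 5 (value of a forecast).** Let $m=\min\{H/L,L\}$. Under the Assumption, as $m\to\infty$,
$$S(L,H,T)=(\kappa+o(1))\,\frac{\sigma^2}{\mu}\,\ln^{3/2}m,$$
uniformly in $L$, $H$ and $T\ge L^3$.

The theorem bounds the inventory of every policy from below, whatever its computing effort. The following policy attains the bound.

- **Step 1.** Set $n=\min\{\lfloor H/(4L)\rfloor,n_L\}$, $\Phi=\sigma^2g(n)^2n$ and $z_w=w(nL+\Phi)$ for $w=0,1,\dots$
- **Step 2.** In the first period $j$ with $D_j>z_w$, fix a group with reference point $z_w$, $\varphi_0=0$ and $\varphi_n=\Phi$. If $D_{j+H}>z_{w+1}$, choose the other offsets to maximise $\sum_{k=1}^{n-1}Z_k(\varphi_k)$. Otherwise set them to zero.
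- **Step 3.** In every period $j$, raise cumulative production to the smallest level that is at least $D_j$.

Since $S$ is non-decreasing in $H$, we obtain the following consequences.

**Corollary of Theorem 5.** Let $L\to\infty$ and $T\ge L^3$.

a) If $H=O(L)$, then $S(L,H,T)$ is bounded above.

b) If $H=\lceil L^{1+\alpha}\rceil$ with $0<\alpha\le1$, then $S(L,H,T)/S(L,\infty,T)\to\alpha^{3/2}$.

c) For general $H$, this ratio tends to one if and only if $H\ge L^{2-o(1)}$.

For example, half of the attainable saving requires a window of about $L^{1.63}$ periods.

## 7 Forecast Horizons

We now turn to exact optimality in the limited problem.

**Definition.** Period $t$ is a *forecast horizon* if there is a quantity $X$ such that every solvable limited problem whose first $t$ demands are $d_1,\dots,d_t$ has an optimal solution with $X_1=X$.

**Theorem 6 (forecast horizon).** Fix $\delta\in(0,1)$. Under the Assumption, the probability that some period $t\le L^{2-\delta}$ is a forecast horizon tends to zero as $L\to\infty$. For integer data this remains true if only integer continuations are admitted.

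The proof uses two continuations. Both follow the true demands, and they differ only in where the sequence is cut off. In one, every optimal plan has $X_1=L$. In the other, every optimal plan has $X_1>L$. Hence no further type of critical period, and no other test on the first $L^{2-\delta}$ demands, can certify the first order on more than a vanishing share of the instances.

## 8 Conclusions

For a large MOQ and i.i.d. demands satisfying the Assumption, the length of minimal sub-problems and the lookahead needed to choose among them have different orders. The first is $O(L)$ for integer data, and the second is at least $L^{2-o(1)}$.

For obtaining asymptotically the whole saving, the exponent 2 is sharp, and Theorem 5 gives the value of shorter windows. For the exact forecast horizon we have proved only the lower bound. All statements about the saving are asymptotic, and we know no closed form for $a_*$.

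## Appendix

### Proof of Theorem 3

Take $i=1$, and let $q$ be the greatest common divisor of the possible demands. By the renewal theorem there are $v_0\ge1$ and $p>0$ such that, for every integer $v\ge v_0$, the sequence $(D_j)$ hits $qv$ with probability at least $p$.

From the current cumulative demand, aim at the first multiple of $qL$ that lies at least $qv_0$ ahead. Wait until it is reached or passed, and then repeat. Each trial takes at most $q(L+v_0)$ periods and hits its target with conditional probability at least $p$.

The critical period therefore occurs within $rq(L+v_0)$ periods with probability at least $1-(1-p)^r$. A minimal sub-problem ends fewer than $L$ periods later. ∎

### Proof of Lemma 1

The periods with $y<D_j\le x$, for consecutive levels $y<x$, hold the total inventory
$$\int_y^x\big(N(u)-N(y)\big)\,du. \tag{4}$$
Sum over the group, subtract $\frac L2(N(x_n)-N(x_0))$, and substitute $N(u)=u+Z(u)$. This gives
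$$K=\frac12\sum_k(L+e_k)e_k+\int_{x_0}^{x_n}Z-\sum_ke_kZ(x_{k-1})-L\sum\nolimits'Z(x_k).$$
In particular,
$$A(z)=\int_z^{z+nL}Z-L\sum\nolimits'Z(z+kL). \tag{5}$$
Subtraction yields (2) with
$$\rho=\int_{z+nL}^{x_n}Z-\int_z^{x_0}Z-\sum_ke_kZ(x_{k-1}).$$
The positive and the negative terms both have total weight $\varphi_n$. Hence $|\rho|\le\varphi_n\Omega$. ∎

### Proof of Theorem 4

Let $\psi_0(s)=s^2/8$. Let $\psi_1(s)=1+s/2-\sqrt{1+s}$ for $s\ge-1$, and $\psi_1(s)=\infty$ otherwise. Both functions are convex. For $s\ge-1$ we have $\psi_1(s)=s^2/\big(2(1+\sqrt{1+s})^2\big)$. So both functions dominate the convex function $s^2/(8(1+|s|))$. On $[-\eta,\eta]$, with $\eta<1$, each is at least $1-\eta$ times the other.

**Step 1: linearisation.** We show that
$$Q_k(\lambda\psi_1)\sim a_*(4/\lambda)^{1/3}\ln k \tag{6}$$
if $k\to\infty$ through powers of two and $c\ln^2k\le\lambda\le C\ln^2k$. With $\psi_0$ in place of $\psi_1$, this follows from Theorem 2 by rescaling $h$ by $(4/\lambda)^{2/3}$. It remains to compare the two penalties.

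We first restrict the range of $h$. The variable $\Lambda=\sum_i\sup_x|W_i(x)|/(1+|x|)$ is a sum of $k-1$ terms with Gaussian tails. If $t=\max|h_i|$, then $W(h)\le\Lambda(1+t)$. A finite $\psi_1$-penalty forces $t\le k$, and $\lambda\sum\psi_0(s_i)\ge t^2/k$ for $\lambda\ge8$.

Thus both suprema lie in $[0,Ck(1+\Lambda^2)]$, and an event of probability $O(k^{-20})$ contributes $o(1)$ to their means. We may therefore assume $\Lambda\le k^2$. Then only $t\le2k^3$ matters.

Let $J\subset[0,k]$ be a dyadic interval of length at least two. Let $h'$ be the chord of $h$ on $J$, and let $h''$ interpolate $h$ linearly between the ends and the midpoint of $J$. Outside an event of probability $k^{-20}$, for all such $J$ and $h$,
$$\Big|\sum_{i\in J}\big(W_i(h_i'')-W_i(h_i')\big)\Big|\le C\sqrt{\ln k}\,\Big(1+\Big(\sum_{i\in J}|h_i''-h_i'|\Big)^{1/2}\Big).$$
To see this, round the three relevant values of $h$ to multiples of $k^{-10}$. Apply a union bound to the polynomially many resulting Gaussian variables, and control the rounding by the modulus of continuity of Brownian motion.

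Write $\sum_J$ for a sum over the unit steps of $J$. Since $|h''_i-h'_i|\le\sum_J|s_l|$, the bound above is at most $C\sqrt{\ln k}\sum_J(1+|s_i|)$. Now bisect repeatedly. It follows that replacing $h$ by its chord on $J$ changes $W(h)$ by at most
$$C\ln^{3/2}k\ \sum\nolimits_J(1+|s_i|). \tag{7}$$

Fix $\eta\in(0,1)$. Call a dyadic interval *steep* if the mean slope of $h$ on it exceeds $\eta$ in absolute value. Select the maximal dyadic intervals that have a steep half. They are not steep themselves, by maximality and because $[0,k]$ has mean slope zero. Replace $h$ by its chord on each selected interval. All slopes $\bar s_i$ of the resulting sequence $\bar h$ lie in $[-\eta,\eta]$.

On a selected $J$, the mean of $|s_i|$ is at least $\eta/2$. Jensen's inequality for the common minorant gives, for either penalty $\psi$,
$$\sum\nolimits_J\psi(s_i)\ge\frac{\eta^2}{72}\sum\nolimits_J(1+|s_i|).$$
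For large $k$, the quantity (7) is therefore at most $\eta\lambda\sum_J\psi(s_i)$. Passing to chords does not increase a convex penalty. With $\psi'$ denoting the other penalty, we obtain
$$W(h)-\lambda\sum\psi(s_i)\le W(\bar h)-(1-\eta)\lambda\sum\psi(\bar s_i)\le W(\bar h)-(1-\eta)^2\lambda\sum\psi'(\bar s_i).$$
Using this in both directions gives
$$Q_k\big((1-\eta)^{-2}\lambda\psi_0\big)-o(1)\le Q_k(\lambda\psi_1)\le Q_k\big((1-\eta)^2\lambda\psi_0\big)+o(1).$$
Letting $\eta\to0$ proves (6).

**Step 2: a recursion.** We show that, for $\lambda=g(n)$ and all $k\ge2$,
$$|g(nk)-\lambda-Q_k(\lambda\psi_1)|\le C\sqrt{\ln(2+\lambda)}. \tag{8}$$

Take $nk$ independent Brownian motions, each with variance $1/n$ per unit, and offsets in $[0,k]$. The expected maximum is $k\,g(nk)$. Divide the motions into $k$ consecutive blocks of size $n$. The sum $\beta_i$ of block $i$ is a standard Brownian motion.

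Let $U_i(a,b)$ be the maximum for block $i$ over monotone offsets in $[a,b]$, minus $\beta_i(a)$. It is non-negative, with mean $\lambda\sqrt{b-a}$ and variance factor $b-a$. The overall maximum equals
$$\max_{0=y_0\le\dots\le y_k=k}\ \sum_{i=1}^k\big[\beta_i(y_{i-1})+U_i(y_{i-1},y_i)\big].$$

Suppose each $U_i$ is replaced by its mean. Substitute $y_i=i+h_i$ and use $\sum s_i=0$. The expected maximum then becomes $k\lambda+kQ_k(\lambda\psi_1)$. So it suffices to prove
$$\mathbb E\sup_y\Big|\sum_i\big(U_i(y_{i-1},y_i)-\lambda\sqrt{y_i-y_{i-1}}\big)\Big|\le Ck\sqrt{\ln(2+\lambda)}. \tag{9}$$

Put $\gamma=1/\lceil(2+\lambda)^2\rceil$, $y^-=\gamma\lfloor y/\gamma\rfloor$ and $y^+=y^-+\gamma$. Let $\omega_i$ be the oscillation of $\beta_i$ on $[y_{i-1}^-,y_{i-1}^+]$, and set $U_i(a,b)=0$ for $a>b$. Then
$$U_i(y_{i-1}^+,y_i^-)-\omega_i\le U_i(y_{i-1},y_i)\le U_i(y_{i-1}^-,y_i^+)+\omega_i .$$
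The means of both bounds are within $\lambda\sqrt{2\gamma}+C\sqrt\gamma\le C$ of $\lambda\sqrt{y_i-y_{i-1}}$.

For a fixed rounded sequence, each bound is independent over $i$, so its sum has variance factor $Ck$. There are at most $(e(1+1/\gamma))^k$ rounded sequences. The expected largest deviation from the mean is therefore at most $C\sqrt{k\cdot k\ln(2+\lambda)}$. This proves (9) and (8).

**Step 3: iteration.** Dropping the penalty but keeping the constraint $s_i\ge-1$ shows that $g(k-1)\ge Q_k(\lambda\psi_1)$. By (6), $g$ is unbounded.

Choose $n_0$ with $g(n_0)$ large. Set $\lambda_j=g(n_j)$, $k_j=2^{\lceil\sqrt{\lambda_j}\rceil}$ and $n_{j+1}=n_jk_j$. By (6) and (8), $\lambda_{j+1}-\lambda_j$ is positive and of order $\lambda_j^{1/6}$. Hence $\lambda_j\to\infty$, $\lambda_{j+1}\sim\lambda_j$ and
$$\lambda_{j+1}^{4/3}-\lambda_j^{4/3}\sim\tfrac13\,4^{4/3}a_*\ln k_j.$$
Summation proves the theorem along $(n_j)$.

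Finally, $\sqrt n\,g(n)$ is non-decreasing, because an added motion can be given the offset $\Phi$. Also $g(nk)\ge g(n)$, by taking $y_i=i$ above. Thus $g(n')\ge g(n)\sqrt{1-n/n'}$ for $n'\ge n$. For $n_j\le n<n_{j+1}$, this places $g(n)$ between $(1-o(1))\lambda_{j-1}$ and $(1+o(1))\lambda_{j+2}$. ∎

### Two auxiliary lemmas

**Lemma 2 (renewal estimates).** The following hold uniformly for $u,z\ge0$, large $L$ and $n\le n_L$.

a) $|\mathbb EZ(u)|\le C$ and $|\mathbb EA(z)|\le CnL$.

b) The oscillation of $Z$ on $[u,u+t]$, for $t\ge1$, has fourth moment at most $Ct^2$.

c) $\mathbb E\big(\Omega-C\sqrt{nL\ln L}\big)^++\mathbb E\big(|A(z)|/L-C\sqrt{nL\ln L}\big)^+\le L^{-20}$.

d) Let $n$ be large and $R=n^{20}$. On an extended space there is a standard Brownian motion $B$ such that, with $B_k(t)=B(kL+t)-B(kL)$ and with probability at least $1-n^{-50}$,
$$|Z_k(t)-\sigma B_k(t)|\le C\ln n\qquad(0\le k\le n,\ 0\le t\le R).$$

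*Proof.* Let $\zeta=D_{N(u)+1}-u$ be the overshoot at $u$. The expected number of points $D_j$ in a unit interval is bounded. Hence
$$\mathbb P(\zeta>x)\le C\sum_{i\ge0}\mathbb P(d_1>i+x)\le Ce^{-cx}.$$
Wald's identity gives $\mathbb EZ(u)=\mathbb E\zeta-1$. With (5), this proves a).

Let $N'$ be the counting process of the demands after period $N(u)+1$. It has the law of $N$, and
$$N'((s-\zeta)^+)\le N(u+s)-N(u)\le N'(s)+1.$$
Apply Theorem 1 to $N'$. For $x\ge1$, the increments of its Brownian motion over subintervals of $[0,t]$ of length at most $x$ are bounded by $x+C\ln t$, except with probability $Ce^{-cx}$. Together with the tail bound on $\zeta$, this shows that Theorem 1 also holds for $Z(u+\cdot)-Z(u)$, uniformly in $u$. Statement b) and the first half of c) follow.

With $\sigma B$ in place of $Z$, expression (5) is centred Gaussian with variance $\sigma^2nL^3/12$. The replacement changes (5) by at most $2nL$ times the approximation error. Since $n\ln L\le\sqrt{nL\ln L}$, the second half of c) follows.

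For d), suppose first that $L<4R$. Then one approximation on $[z,z+nL+R]$ suffices, because this interval has length at most $5n^{21}$.

Otherwise define the stopping times
$$\nu_0=N(z)+1,\qquad \nu_k=\max\{N(z+kL)+1,\ \nu_{k-1}+2R\}.$$
The blocks of $2R$ demands following these times are independent. Extend each block by its own independent demands, and apply Theorem 1 to each extension separately. This gives independent Brownian motions.

Except with probability $n^{-51}$, every block has its sum in $(R,3R)$ and all overshoots at the points $z+kL$ are at most $C\ln n$. In that case $\nu_k=N(z+kL)+1$ for all $k$, by induction. The comparison with $N'$ then applies on each window $[z+kL,z+kL+R]$. The windows are disjoint, so the independent motions can be taken as increments of a single $B$. ∎

**Lemma 3 (best gain of a group).** Fix $\varepsilon\in(0,1/8]$, and put
$$v_n=\frac{\sigma^2g(n)^2}{2(1-5\varepsilon)},\qquad Y(z)=\sup_\varphi\Big[\frac{A(z)-K(\varphi)}L+\varepsilon(\Phi-\varphi_0)\Big].$$
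For all sufficiently large $n\le n_L$ and all $z\ge0$, we have $\mathbb E(Y(z)-nv_n)^+\le n^{-10}$.

*Proof.* By (2), the expression in brackets is at most $\Gamma(\varphi)+2n(\Omega-\varepsilon L/2)^+$, where
$$\Gamma(\varphi)=\sum\nolimits'Z_k(\varphi_k)-\big(\tfrac12-2\varepsilon\big)\Phi-\tfrac12\varepsilon\varphi_n.$$
By Lemma 2c, the term with $\Omega$ has mean at most $2n^{-19}$.

Let $V(t)=\sum_k\sup_{s\le t}|Z_k(s)|$. By Lemma 2b, $\mathbb EV(t)^4\le Cn^4t^2$. If $t<\varphi_n\le2t$, then $\Gamma\le V(2t)-\varepsilon t/2$, and the positive part of this bound has mean at most $Cn^4/t$. Summing over $t=R,2R,4R,\dots$ shows that offsets with $\varphi_n>R$ contribute at most $Cn^{-16}$.

For $\varphi_n\le R$ we use Lemma 2d. For integers $0\le a\le b\le R$, define
$$M(a,b)=\max_{a\le\varphi_1\le\dots\le\varphi_n\le b}\ \sum_{k=1}^n\big(B_k(\varphi_k)-B_k(a)\big),\qquad M_0(a,b)=\Big|\sum_{k=1}^n\big(B_k(b)-B_k(a)\big)\Big|.$$
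If $b-a\le L$, the $n$ increment processes are independent. Put $G=g(n)+C\sqrt{\ln n}$, so that $G\sim g(n)$. By concentration and a union bound, with probability at least $1-n^{-50}$ we have
$$M(a,b)\le G\sqrt{n(b-a)},\qquad M_0(a,b)\le C\sqrt{n(b-a)\ln n}$$
whenever $b-a\le L$, and also $|B_k(t)|\le C\sqrt{(t+1)\ln n}$ for all $k\le n$ and $t\le R$.

Both $M$ and $M_0$ are subadditive over adjacent intervals. For $M$, this follows by projecting the offsets onto each interval. Cut a longer interval into pieces of length $\lfloor L\rfloor$ and a remainder. The two bounds then hold for all $a,b$ with an added term $CG\sqrt{n/L}\,(b-a)$. This term is $o(b-a)$, because $n\le n_L$.

Now take $a=\lfloor\varphi_0\rfloor$ and $b=\lceil\varphi_n\rceil$. Then $\sum_{k=1}^nB_k(\varphi_k)\le M_0(0,a)+M(a,b)$. Bound the term $M_0$ and the two end terms of $\sum'$ by the inequality of arithmetic and geometric means. This gives
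$$\sum\nolimits'Z_k(\varphi_k)\le\sigma G\sqrt{n\Phi}+\tfrac12\varepsilon\varphi_n+Cn\ln n.$$
Maximising over $\Phi$, we obtain for large $n$
$$\Gamma\le\frac{n\sigma^2G^2}{2(1-4\varepsilon)}+Cn\ln n\le nv_n.$$
On the exceptional events we have $\Gamma\le V(R)$. By the Cauchy–Schwarz inequality, they contribute at most $Cn^{-14}$. ∎

### Proof of Theorem 5

The change of unit divides $L$, $\sigma$ and all inventories by $\mu$. It therefore suffices to treat $\mu=1$ and $T\ge cL^3$.

We first dispose of the boundary terms. Suppose that the gaps are at most $2L$. Consider groups covering $(x',x'']$, where $x'\le2nL$ and $T\le x''\le T+4nL$. Their total centred cost differs from $\sum_{j\le T}(I_j-L/2)$ by at most
$$2L\big(N(2nL)+|N(T)-T|+N(T+4nL)-N(T)\big). \tag{10}$$
This has mean $O(nL^2+L\sqrt T)=O(T)$. With Lemma 2a, this also shows that ordering in multiples of $L$ has expected average inventory $L/2+O(1)$.

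**a) The policy.** Here $\ln n\sim\ln m$ and $\Phi=o(L)$. The maximum in Step 2 exists because $Z$ is upper semicontinuous. The policy uses only demands within its window.

The alternative choice in Step 2 occurs only if at least $4nL$ demands following a stopping time sum to at most $2nL$. This has probability at most $e^{-cnL}$. By the Cauchy–Schwarz inequality, it changes the expected cost of a group by $o(1)$.

By Lemma 2d and (3), the maximum in Step 2 has mean at least
$$\sigma g(n-1)\sqrt{(n-1)\Phi}-Cn\ln n=(1-o(1))\Phi.$$
Lemmas 1 and 2 now give
$$\mathbb EK\le CnL+\tfrac12L\Phi+\tfrac12\Phi^2-(1-o(1))L\Phi+C\Phi\sqrt{nL}=-\big(\tfrac12-o(1)\big)L\Phi .$$
There are $(1+o(1))T/(nL)$ groups with $z_w\le T$. By (10), the policy saves at least $(1-o(1))\sigma^2g(n)^2/2$. By Theorem 4, this is the asserted value.

**b) An arbitrary policy.** Condition on the policy's own randomness, and continue it feasibly after period $T$. Form its level sequence. In every gap of length at least $2L$, insert levels at distance $L$ from the left until all gaps are below $2L$. The plan of this sequence has no larger inventories than the policy.

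Fix $\varepsilon\in(0,1/8]$ and put
$$n=\min\{\lceil2(H+1)/L\rceil,\ n_L\}.$$
Again $\ln n\sim\ln m$. Group $w$ consists of the levels $x_{wn},\dots,x_{(w+1)n}$. Denote its centred cost by $K_w$ and its excess by $\Phi_w<nL$.

Call $w\ge1$ *active* if $x_{(w-1)n}\le T$. Only indices $w\le T/(nL)+1$ can be active. By (10) and Theorem 4, it suffices to prove
$$-\mathbb E\sum_{w\text{ active}}K_w\le(1+o(1))\,Tv_n \tag{11}$$
and then let $\varepsilon\to0$.

*Case 1: $n=n_L$.* Use the reference points $z_w=\lfloor x_{wn}\rfloor$. Then $\varphi_0<1$, so
$$-K_w\le|A(z_w)|+LY(z_w)+L.$$
The $z_w$ are distinct integers in $[0,T+2nL]$. Sum the positive parts in Lemmas 2c and 3 over all integers in this range. The left side of (11) is then at most
$$\Big(\frac T{nL}+1\Big)L\big(nv_n+C\sqrt{nL\ln L}\big)+O(T).$$
Since $\sqrt{L\ln L/n}=O(\ln^{11/8}L)=o(v_n)$, inequality (11) follows.

*Case 2: $n<n_L$, so that $nL\ge2(H+1)$.* We choose reference points that are fixed before the demands of the group become visible, namely $z_w=x_{(w-1)n}+nL$. The first offset of group $w$ is then $\Phi_{w-1}$. Hence
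$$-K_w\le-A(z_w)+LY(z_w)+\varepsilon L(\Phi_{w-1}-\Phi_w). \tag{12}$$

For $w\ge2$, let $j_w$ be the first period in which the cumulative production of the original policy reaches $x_{(w-1)n}$. Put $\tau_w=j_w+H$ and $\tau_1=0$. Then $\tau_w$ is a stopping time of the demand sequence. The demands up to $\tau_w$ determine $z_w$ and whether $w$ is active.

Call an active $w$ *good* if $D_{\tau_w}\le z_w$, and *bad* otherwise. The variables $A(z)$ and $Y(z)$ depend only on the increments of $Z$ to the right of $z$, and the demands after $\tau_w$ are fresh. For a good $w$ we may therefore apply Lemmas 2a and 3 with reference point $z_w-D_{\tau_w}$. This gives
$$\mathbb E\big[-A(z_w)+LY(z_w)\mid d_1,\dots,d_{\tau_w}\big]\le nL(v_n+C). \tag{13}$$

Now let $w$ be bad, and put $j=j_w$. Feasibility gives $D_{j-1}<x_{(w-1)n}\le T$. Hence $\Delta_j:=D_{j+H}-D_{j-1}>nL$. At most $\Delta_j/(nL)$ bad groups share this $j$, and all of them lie in $(D_{j-1},D_{j+H}+3nL]$.

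Since $\mathbb E\Delta_j\le nL/2$, Chernoff's bound gives $\mathbb P(\Delta_j>x)\le e^{-cx}$ for $x\ge nL$. Moreover, $D_{j-1}$, $\Delta_j$ and the later demands are independent, and $\sum_j\mathbb P(D_{j-1}\le T)\le T+C$. So the expected number of bad groups, and of periods belonging to them, is at most $CTe^{-cnL}$.

Each period of a bad group contributes at most $L/2$ to $-K_w$. The last terms of (12) telescope along runs of good indices. Their sum is at most $nL^2$ times one plus the number of bad groups. Both contributions have mean $O(T)$. Summing (13) proves (11). ∎

### Proof of Theorem 6

Since $\delta$ is arbitrary, we may again take $\mu=1$. Let $n=2^\ell$ lie in $[2L^{1-\delta},4L^{1-\delta})$, and put
$$b_i=L^{\delta/4}\,2^{(1+\delta/4)i}\qquad(0\le i\le\ell).$$
For large $L$ we have $L^{\delta/4}\le b_i/2^i\le L^{\delta/2}$, and $b_\ell=o(L)$.

Let $P(x)$ be the limited problem that follows the true demands until their sum reaches $x$. Its last demand is reduced, if necessary, to make the total exactly $x$. We compare $P(nL)$ with $P(nL+b)$ for some $b\in[b_\ell,2b_\ell]$. For integer data, choose $b$ integral in the original unit.

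All groups below have reference point $0$ and $\varphi_0=0$. By Theorem 1 and Lemmas 2 and 3, with $\varepsilon=1/8$, the following statements hold together with probability tending to one:

- both problems contain the first $\lfloor L^{2-\delta}\rfloor$ demands unchanged, and all their demands are below $L$;
- on $[0,3nL]$ we have $|Z-\sigma B|\le C\ln L$, and $Z$ oscillates by at most $C\sqrt{nL\ln L}$;
- uniformly over group sizes $r\in[n/2,n]$, we have $|A(0)|=o(L^2)$ and $Y(0)\le rv_r+1=o(L)$.

We work on this event.

**Step 1: every optimal plan has exactly $n$ lots.** Within either problem, total inventory and centred cost differ by a constant. An optimal plan has no gap of length at least $2L$, since splitting it would strictly reduce an inventory. Its number $r$ of lots therefore lies in $[n/2,n]$.

If $r<n$, then $\Phi\ge L$, and the definition of $Y$ gives
$$K\ge A(0)+L\Phi/8-LY(0)\ge(1/8-o(1))L^2.$$
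By (2), the plan with $n$ lots that puts all excess into its last lot has $K=o(L^2)$. Hence $r=n$.

In $P(nL)$ this forces $X_1=L$. In $P(nL+b)$ we have $X_1=L+\varphi_1$. It remains to show that, with probability tending to one, no optimal plan has $\varphi_1=0$.

**Step 2: monotonicity.** Let $E(r,\Phi)$ be the statement that $K$, minimised over groups of $r$ lots with $\varphi_r=\Phi$, has a minimiser with $\varphi_1=0$. Minimisers exist by lower semicontinuity of (4).

Apart from terms in one variable, (4) equals $-xN(y)$. Since $N$ is non-decreasing, $K$ is submodular:
$$K(\varphi\wedge\varphi')+K(\varphi\vee\varphi')\le K(\varphi)+K(\varphi').$$
We use the standard lattice argument (Topkis, 1978). If $\varphi$ is optimal for the excess $\Phi$ and $\varphi'$ is optimal for $\Phi'\le\Phi$, then $\varphi\wedge\varphi'$ is optimal for $\Phi'$. Hence $E(r,\Phi)$ implies $E(r,\Phi')$.

Write $E_i=E(2^i,b_i)$. It suffices to show that $E_\ell$ has vanishing probability.

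**Step 3: halving the group.** Let $r=2^i\le n$ and $\Phi=b_i$, and put $B_k(t)=B(kL+t)-B(kL)$. These motions are independent on $[0,\Phi]$. By (2), up to a term that does not depend on the free offsets,
$$-\frac{K(\varphi)}L=\sigma\sum_{k=1}^{r-1}B_k(\varphi_k)+O\Big(r\ln L+\frac{\Phi^2}L+\Phi\sqrt{\frac{n\ln L}L}\Big). \tag{14}$$
By the bounds on $b_i/2^i$, the error is $o(\sqrt{r\Phi})$ uniformly in $i$.

Rescale the offsets to $[0,1]$, and put $\vartheta=b_{i-1}/b_i=2^{-1-\delta/4}<1/2$. The unrestricted maximum of the Brownian sum has mean $(1+o(1))g(r)\sqrt r$ as $r\to\infty$.

Suppose instead that $\varphi_{r/2}\in[a,a+1/r]$, where $a\le\vartheta$ is a multiple of $1/r$. Maximise the two halves separately. The expected maximum is then at most
$$g(r/2)\sqrt{\tfrac r2\,(a+1/r)}+g(r/2-1)\sqrt{\tfrac r2\,(1-a)}\le(1-c)\,g(r)\sqrt r$$
for large $r$, by Theorem 4 and because $\sqrt\vartheta+\sqrt{1-\vartheta}<\sqrt2$. Except with probability $1/r$, all these maxima are within $C\sqrt{r\ln r}=o(g(r)\sqrt r)$ of their means.

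Choose $i_0$ large and independent of $L$. Outside an event of probability $\sum_{i>i_0}2^{-i}=2^{-i_0}$, relation (14) now shows that for every $i_0<i\le\ell$, each minimiser of $K$ has $\varphi_{r/2}>b_{i-1}$. The first half of a minimiser is optimal for its own excess. By Step 2, $E_i$ therefore implies $E_{i-1}$. Thus $E_\ell$ implies $E_{i_0}$.

**Step 4: the last group.** Let $r=2^{i_0}$. Almost surely, no maximiser of $\sum_{k<r}B_k(\varphi_k)$ has $\varphi_1=0$. Otherwise take the last $k$ with $\varphi_k=0$. The motion $B_k$ takes a positive value in $(0,\varphi_{k+1})$, and moving $\varphi_k$ there improves the sum.

By compactness, imposing $\varphi_1=0$ causes a strictly positive loss. This loss divided by $\sqrt{rb_{i_0}}$ has a distribution that does not depend on $L$. By (14), the probability of $E_{i_0}$ tends to zero.

Consequently $\limsup_L\mathbb P(E_\ell)\le2^{-i_0}$, and $i_0$ is arbitrary. With probability tending to one, the two problems share their first $\lfloor L^{2-\delta}\rfloor$ demands and have no optimal first order in common. ∎

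## References

[1] Anderson, E.J., Cheah, B.S., 1993. Capacitated lot-sizing with minimum batch sizes and setup times. International Journal of Production Economics 30–31, 137–152.

[2] Bashtova, E., Shashkin, A., 2020. Strong Gaussian approximation for cumulative processes. arXiv:2006.09583.

[3] Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

[4] Chand, S., Hsu, V.N., Sethi, S., 2002. Forecast, solution, and rolling horizons in operations management problems: a classified bibliography. Manufacturing & Service Operations Management 4, 25–43.

[5] Cheng, X., Otto, F., Palmieri, M., 2026a. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

[6] Cheng, X., Otto, F., Palmieri, M., Wachtel, A., 2026b. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680.

[7] Christou, D., Chen, J., Sharma, N., Akella, A., Chawla, S., Shakkottai, S., 2026. Online batching with lookahead: adversarial limits and stochastic gains. arXiv:2610.16013.

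[8] Csörgő, M., Horváth, L., Steinebach, J., 1987. Invariance principles for renewal processes. Annals of Probability 15, 1441–1460.

[9] Leighton, T., Shor, P., 1989. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. Combinatorica 9, 161–187.

[10] Mehiri, E.-M., Absi, N., Suzanne, E., 2026. Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

[11] Okhrin, I., Richter, K., 2010. The linear dynamic lot size problem with minimum order quantities. Discussion Paper 283, European University Viadrina Frankfurt (Oder).

[12] Otto, F., Palmieri, M., Wagner, C., 2025. On minimizing curves in a Brownian potential. arXiv:2503.12471.

[13] Papadopoulos, K., 2026. Monge matrix searching for lot sizing with piecewise-concave production costs. arXiv:2610.03277.

[14] Rhee, W.T., Talagrand, M., 1988. Exact bounds for the stochastic upward matching problem. Transactions of the American Mathematical Society 307, 109–125.

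[15] Shor, P.W., 1986. The average-case analysis of some on-line algorithms for bin packing. Combinatorica 6, 179–200.

[16] Topkis, D.M., 1978. Minimizing a submodular function on a lattice. Operations Research 26, 305–321.

[17] Wagner, H.M., Whitin, T.M., 1958. Dynamic version of the economic lot size model. Management Science 5, 89–96.

[18] Zhou, B., Zhao, Y., Katehakis, M.N., 2007. Effective control policies for stochastic inventory systems with a minimum order quantity and linear costs. International Journal of Production Economics 106, 523–531.
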